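# A direct approach to a heteroscedastic Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the main results of Chesneau (2005) on $\mathbb L^p$ estimation in heteroscedastic white noise: the minimax rates over usual and weighted Besov balls, and the near optimality of hard thresholding on a warped wavelet basis. The minimax rates are obtained without wavelets. In the weighted case the proof shows that the Muckenhoupt assumption and the lower restriction on the smoothness are unnecessary. The thresholding bound needs no maxiset theory, and only the defining inequality of a Muckenhoupt weight.

*Keywords:* minimax, heteroscedastic Gaussian noise, Steklov means, warped wavelets, thresholding.

*AMS classification:* Primary 62G07; Secondary 62G20.

## 1 Introduction

Suppose that a function $f$ is observed through the equation

$$dY_t=f(t)\,dt+\frac1{\sqrt n}\,v(t)\,dW_t,\qquad t\in[0,1],\tag{1}$$

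where $W$ is a Brownian motion and $v$ is a known positive function with $v,1/v\in\mathbb L^2([0,1])$. An estimator $\hat f$ is judged by its risk $\mathbb E_f\|\hat f-f\|_p^p$. Throughout, we write

$$\alpha=\frac{s}{1+2s}.$$

Chesneau (2005, published in revised form in 2007) showed that the minimax risk over the Besov ball $B_{s,\pi,r}(L)$, $\pi\ge p$, is of order $n^{-\alpha p}$ when $v$ is sufficiently integrable, and that it can be larger otherwise. He then turned to the weighted balls $B^G_{s,\pi,r}(L)$ of Kerkyacharian and Picard (2004), where $G$ is the primitive of $1/v^2$. His main result has two parts, both under a Muckenhoupt condition on $w=v^2\circ G^{-1}$. The minimax risk over these balls is of order $n^{-\alpha p}$ (his Theorem 4.1), and hard thresholding on the warped basis attains $(\ln n/n)^{\alpha p}$ (his Theorem 5.1).

His proof, the only earlier one we know of, relies on the wavelet characterization of weighted Besov spaces. For thresholding it also relies on the unconditionality and the Temlyakov property of the warped basis, on the maxiset theorem of Kerkyacharian and Picard (2000), and on an embedding into a weak Besov space.

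We use none of these results. After the change of variable $x=G(t)$, the loss gives the weight $w(x)$ to the error at $x$. The modulus of smoothness gives the same weight to a finite difference *based at* $x$. We therefore choose an estimator whose bias at $x$ is an average of differences based at $x$, and we also prove the lower bound separately at each $x$. Values of $w$ at different points are never compared, so the minimax rate holds for every weight. The same averaging formula bounds the wavelet coefficients, and the thresholding risk then reduces to geometric series.

The individual devices are known. Steklov means are standard in approximation theory (DeVore and Lorentz (1993), Chapter 6), and kernels of the same binomial form appear in Kerkyacharian, Lepski and Picard (2001). Warped kernel estimators are studied by Chagny (2015). Bertin, El Kolei and Klutchnikoff (2018) reverse a one-sided kernel at the midpoint, as we do. Our lower bound is a pointwise form of the method of Assouad (1983). Summing thresholding errors level by level is classical without weights; see Härdle, Kerkyacharian, Picard and Tsybakov (1998). Coefficient bounds like our Lemma 5.1 go back to Kerkyacharian and Picard (2004). Lin and Wang (2026) also use the Muckenhoupt inequality one scale at a time, for band-limited wavelets. Our contribution is to combine these devices so that the weighted theory is no longer needed.

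Section 2 contains the definitions and the averaging formula. Sections 3, 4 and 5 prove Theorems 3.1, 4.1 and 5.1, which contain the theorems with the same numbers in Chesneau (2005). We do not revisit his example of a slower rate or his description of the maxiset. Two lemmas are proved in Section 6.

## 2 Warping, function spaces and Steklov means

We fix an integer $N\ge1$ and parameters

$$1\le p<\infty,\qquad p\le\pi\le\infty,\qquad 0<r\le\infty,\qquad 0<s<N,\qquad L>0.$$

Positive constants $c,C$ may depend on these, on $v$, and in Section 5 on the basis and the threshold constant. They never depend on $n$, on $f$, or on a scale or a position.

### 2.1 The warped model

Let $G(t)=\int_0^tv^{-2}$. Whenever $G$ is used we assume, as Chesneau does, that $G(1)=1$. We treat two cases together:

| Case | Warping $T$ | Weight $w$ | Noise level $\sigma$ |
|---|---|---|---|
| usual | identity | $1$ | $v$ |
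| weighted | $G$ | $v^2\circ G^{-1}$ | $1$ |

In both cases $\int_0^1 g(T(t))\,dt=\int_0^1gw$ for $g\geq0$, so $w$ is a probability density. Let $\|\cdot\|_{w,p}$ be the norm of $\mathbb L^p([0,1],w\,dx)$. With $F=f\circ T^{-1}$ and $\hat F=\hat f\circ T^{-1}$, we have

$$\|\hat f-f\|_p=\|\hat F-F\|_{w,p}.$$

If $F$ is integrable and $a$ is bounded, the substitution $x=T(t)$ gives

$$Z(a):=\int_0^1a(T(t))\,T'(t)\,dY_t\ \sim\ \mathcal N\Big(\int_0^1aF,\ \frac1n\int_0^1a^2\sigma^2\Big).\tag{2}$$

**Definition 2.1.** For $p>1$, the weight $w$ satisfies the Muckenhoupt condition $\mathcal A_p$ if, for all intervals $I\subset[0,1]$ and all measurable $g$,

$$\Big(\frac1{|I|}\int_I|g|\Big)^pw(I)\le C\int_I|g|^pw,\qquad\text{where } w(I)=\int_Iw.\tag{3}$$

### 2.2 Function spaces

Put $J_h=\{x\in[0,1]:x+Nh\in[0,1]\}$ and

$$\Delta_hF(x)=\sum_{l=0}^N(-1)^l\binom NlF(x+lh)\quad\text{for }x\in J_h,$$

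with $\Delta_hF=0$ elsewhere. Let $\rho(t)=\sup_{|h|\le t}\|\Delta_hF\|_{w,\pi}$. The ball $B^T_{s,\pi,r}(L)$ consists of the $f\in\mathbb L^\pi([0,1])$ such that

$$\|t^{-s}\rho(t)\|_{\mathbb L^r((0,1),\,dt/t)}\le L.$$

This is the definition of Chesneau (2005, Section 2.3), written in the variable $x$. We omit $T$ when it is the identity.

Since $\rho$ is nondecreasing, restricting this norm to $(t,2t)$ gives $\rho(t)\le Ct^s$ for $t\le1/2$. As $p\le\pi$ and $w$ has mass one, every $f$ in the ball satisfies

$$\|\Delta_hF\|_{w,p}\le C|h|^s,\qquad |h|\le1/2.\tag{4}$$

**Lemma 2.1.** *If $f\in B^T_{s,\pi,r}(L)$, then $F\in\mathbb L^1([0,1])$, so (2) applies.*

This is obvious in the usual case. When $w\in\mathcal A_p$, it is (3) with $I=[0,1]$. The remaining case is needed only to go beyond Chesneau's assumptions, and is proved in the Appendix.

### 2.3 Steklov means

Let $\eta$ be the density of the mean of $N$ independent uniform variables on $[0,1]$. It is bounded and supported in $[0,1]$. For $0<|h|\le1/(4N)$ and $x\in J_h$, set

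$$F_h(x)=\sum_{l=1}^Nc_l\int_0^1F(x+lhu)\,\eta(u)\,du,\qquad c_l=(-1)^{l+1}\binom Nl.$$

Equivalently, $F_h(x)=\int_0^1K_h(x,y)F(y)\,dy$, where

$$K_h(x,y)=\sum_{l=1}^N\frac{c_l}{l|h|}\,\eta\Big(\frac{y-x}{lh}\Big),\qquad |K_h(x,y)|\le\frac C{|h|}\mathbf 1_{\{|y-x|\le N|h|\}}.\tag{5}$$

**Lemma 2.2.** *Let $f\in B^T_{s,\pi,r}(L)$. Then $F_h$ has an absolutely continuous derivative of order $N-1$ on $J_h$, and the function*

$$D_h=\big(|F-F_h|+|h|^N|F_h^{(N)}|\big)\mathbf 1_{J_h}$$

*satisfies $\|D_h\|_{w,p}\le C|h|^s$.*

*Proof of Lemma 2.2.* Extend $F$ by zero. The average $A_aF(x)=\int_0^1F(x+au)\,du$ is absolutely continuous, with derivative $(F(x+a)-F(x))/a$, and $A_a$ commutes with translations. The $l$-th integral in the definition of $F_h$ is $A_{lh/N}^NF(x)$. This gives the regularity and the second of the following identities on $J_h$; the first is the definition of $F_h$:

$$F-F_h=\int_0^1\Delta_{hu}F\ \eta(u)\,du,\qquad h^NF_h^{(N)}=\sum_{l=1}^Nc_l\Big(-\frac Nl\Big)^N\Delta_{lh/N}F\quad\text{a.e.}$$

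Apply Minkowski's inequality and (4) to both. $\square$

## 3 Minimax rate over usual Besov balls

**Theorem 3.1.** *If $v\in\mathbb L^{\max(p,2)}([0,1])$ and $1/v\in\mathbb L^2([0,1])$, then*

$$\inf_{\hat f}\sup_{f\in B_{s,\pi,r}(L)}\mathbb E_f\|\hat f-f\|_p^p\asymp n^{-\alpha p}.$$

Chesneau makes the stronger assumption $v\in\mathbb L^{\max(\pi,2)}$.

### 3.1 Proof of Theorem 3.1

We establish each bound for both choices of $T$, so that it can be reused in Section 4.

#### 3.1.1 Upper bound

Let $h=n^{-1/(1+2s)}/(4N)$. Define $\hat f=\hat F\circ T$ by

$$\hat F(x)=\begin{cases}Z(K_h(x,\cdot)),&x\le1/2,\\ Z(K_{-h}(x,\cdot)),&x>1/2.\end{cases}$$

Let $M(x)$ be the mean of $\sigma^2$ over $[x-Nh,x+Nh]$, with $\sigma$ extended by zero.

**Theorem 3.2.** *For every $f\in B^T_{s,\pi,r}(L)$,*

$$\mathbb E_f\|\hat f-f\|_p^p\le Cn^{-\alpha p}\Big(1+\int_0^1M^{p/2}w\Big).$$

*Proof of Theorem 3.2.* By (2) and (5), $\hat F(x)$ is Gaussian, with mean $F_{\pm h}(x)$ and variance at most $CM(x)/(nh)$. Hence

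$$\mathbb E_f|\hat F(x)-F(x)|^p\le C\big(D_h(x)+D_{-h}(x)\big)^p+C(nh)^{-p/2}M(x)^{p/2}.$$

Integrate against $w$ and use Lemma 2.2. Both $h^s$ and $(nh)^{-1/2}$ are of order $n^{-\alpha}$. $\square$

In the usual case, put $q=\max(p,2)$. A moving average is a contraction of $\mathbb L^{q/2}$, so

$$\int_0^1M^{p/2}\le\|M\|_{q/2}^{p/2}\le\|v\|_q^p.$$

This gives the upper bound in Theorem 3.1.

#### 3.1.2 Lower bound

Fix a smooth function $b$ with $\mathbf 1_{[0,1]}\le b\le\mathbf 1_{(-1,2)}$. Let $m=\lceil n^{1/(1+2s)}\rceil$, and for $0\le k<m$ put

$$I_k=\Big[\frac km,\frac{k+1}m\Big),\qquad b_k(x)=b(mx-k),\qquad e_k=m\int_0^1\frac{b_k^2(T(t))}{v^2(t)}\,dt.$$

Thus $b_k=1$ on $I_k$, and at most three of the $b_k$ are nonzero at any point. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.3.** *Every estimator $\hat f$ satisfies*

$$\sup_{f\in B^T_{s,\pi,r}(L)}\mathbb E_f\|\hat f-f\|_p^p\ge c\,n^{-\alpha p}\sum_{k=0}^{m-1}w(I_k)\,\Phi(-\sqrt{e_k}).$$

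*Proof of Theorem 3.3.* Let $\delta=c_0m^{-s}$ with $0<c_0\le1$. For $\varepsilon\in\{-1,1\}^m$ put

$$F_\varepsilon=\delta\sum_k\varepsilon_kb_k,\qquad f_\varepsilon=F_\varepsilon\circ T.$$

We have $\|F_\varepsilon\|_\infty\le3\delta$ and $\|F_\varepsilon^{(N)}\|_\infty\le C\delta m^N$, so $\rho(t)\le C\delta\min(1,mt)^N$. Since $0<s<N$, the norm of $t^{-s}\rho(t)$ in $\mathbb L^r(dt/t)$ is at most $C\delta m^s=Cc_0$. We fix $c_0$ small enough that all the $f_\varepsilon$ lie in the ball.

Suppose that $\varepsilon$ and $\varepsilon'$ differ only in coordinate $k$. By the Cameron–Martin formula, the log-likelihood ratio of the corresponding laws is $\mathcal N(\mp d^2/2,d^2)$ under these two laws, where

$$d^2=n\int_0^1\frac{(f_\varepsilon-f_{\varepsilon'})^2}{v^2}=\frac{4n\delta^2}m\,e_k\le4e_k.$$

Therefore $\int\min(d\mathbb P_\varepsilon,d\mathbb P_{\varepsilon'})=2\Phi(-d/2)\ge2\Phi(-\sqrt{e_k})$.

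For $x\in I_k$, the values $F_\varepsilon(x)$ and $F_{\varepsilon'}(x)$ are $2\delta$ apart, so $\hat F(x)$ is at distance at least $\delta$ from one of them. It follows that

$$\mathbb E_\varepsilon|\hat F(x)-F_\varepsilon(x)|^p+\mathbb E_{\varepsilon'}|\hat F(x)-F_{\varepsilon'}(x)|^p\ge2\delta^p\,\Phi(-\sqrt{e_k}).$$

Summing over the $2^{m-1}$ such pairs, we get

$$2^{-m}\sum_\varepsilon\mathbb E_\varepsilon|\hat F(x)-F_\varepsilon(x)|^p\ge\delta^p\,\Phi(-\sqrt{e_k}),\qquad x\in I_k.$$

Integrate against $w$ over $[0,1]$, bound the average over $\varepsilon$ by the maximum, and note that $\delta\ge cn^{-\alpha}$. $\square$

In the usual case, $w(I_k)=1/m$ and $m^{-1}\sum_ke_k\le3\|1/v\|_2^2$. At least half of the $e_k$ are then at most $6\|1/v\|_2^2$, so the sum in Theorem 3.3 is bounded below by a positive constant. Theorem 3.1 is proved.

## 4 Minimax rate over weighted Besov balls

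**Theorem 4.1.** *Assume that $v,1/v\in\mathbb L^2([0,1])$ and $G(1)=1$. For all $1\le p<\infty$, $p\le\pi\le\infty$ and $0<s<N$,*

$$\inf_{\hat f}\sup_{f\in B^G_{s,\pi,r}(L)}\mathbb E_f\|\hat f-f\|_p^p\asymp n^{-\alpha p}.$$

### 4.1 Proof of Theorem 4.1

*Upper bound.* Here $\sigma=1$, so $M\le1$. The integral in Theorem 3.2 is at most $\int_0^1 w=1$.

*Lower bound.* Since $G'=v^{-2}$, we have $e_k=m\int_0^1b_k^2\le3$. The sum in Theorem 3.3 is at least $\Phi(-\sqrt3)$. $\square$

### 4.2 Remarks and an example

**Remark 4.1.** Chesneau assumes in addition that $p>1$, $w\in\mathcal A_p$ and $s>q(w)$, where his index $q(w)$ is at least $1$ for every nonconstant weight. None of these assumptions is needed.

**Remark 4.2.** The theorems are unchanged if $\|f\|_\pi$ is added to the seminorm defining the ball. The ball becomes smaller, and it still contains the $f_\varepsilon$ for small $c_0$.

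**Example 4.1.** Take $v(t)=\sqrt t\,\ln(e/t)$ on $(0,1]$. Then $G(t)=1/\ln(e/t)$ and $w([0,x])=e^{1-1/x}$. Inequality (3) with $I=[0,1]$ and $g=\mathbf 1_{[0,x]}$ would force $w([0,x])\ge cx^p$. So $w$ belongs to no class $\mathcal A_p$, yet Theorem 4.1 applies.

## 5 Hard thresholding on a warped wavelet basis

We now take $T=G$. Let $(\psi_{j,k})_{j\ge\tau-1,\,k}$ be a compactly supported orthonormal wavelet basis on $[0,1]$ with $N$ vanishing moments (Cohen, Daubechies and Vial (1993)). Level $\tau-1$ stands for the scaling functions $\phi_{\tau,k}$. We use only the following standard unweighted properties, in which $A$ is a constant.

- **(W1)** $|\psi_{j,k}|\le A2^{j/2}\mathbf 1_{S_{j,k}}$, where $S_{j,k}\subset[0,1]$ is an interval of length at most $A2^{-j}$. At each level, a point lies in at most $A$ of these intervals.
- **(W2)** For $j\ge\tau$, $\psi_{j,k}$ is orthogonal to polynomials of degree less than $N$.
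- **(W3)** The expansion of an integrable function, summed by levels, converges to it in $\mathbb L^1$.

Put $\beta_{j,k}=\int_0^1F\psi_{j,k}$ and

$$\hat\beta_{j,k}=Z(\psi_{j,k})=\int_0^1\frac{\psi_{j,k}(G(t))}{v^2(t)}\,dY_t.$$

Let $t_n=\sqrt{\ln n/n}$, and define $j_2$ by $2^{j_2}\le t_n^{-2}<2^{j_2+1}$. Chesneau's estimator is

$$\tilde f=\sum_{j\le j_2}\sum_k\tilde\beta_{j,k}\,\psi_{j,k}\circ G,\qquad \tilde\beta_{j,k}=\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\kappa t_n\}}.$$

**Theorem 5.1.** *In the setting of Theorem 4.1, let $p>1$, $w\in\mathcal A_p$ and $\kappa\ge\sqrt{8p}$. For all sufficiently large $n$,*

$$\sup_{f\in B^G_{s,\pi,r}(L)}\mathbb E_f\|\tilde f-f\|_p^p\le C\Big(\frac{\ln n}n\Big)^{\alpha p}.$$

The Muckenhoupt condition enters only through the next lemma, which is deduced from Lemma 2.2 in the Appendix.

**Lemma 5.1.** *Let $w\in\mathcal A_p$. There is a level $j_0\geq\tau$, depending only on the basis, such that for $f\in B^G_{s,\pi,r}(L)$ and $j\ge j_0$,*

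$$2^{jp/2}\sum_k|\beta_{j,k}|^pw(S_{j,k})\le C2^{-jsp}.$$

*Proof of Theorem 5.1.* Set $\tilde\beta_{j,k}=0$ for $j>j_2$. By (W3), a subsequence of the partial sums of $F$ converges almost everywhere, so

$$|\tilde f\circ G^{-1}-F|\le\sum_{j,k}|\tilde\beta_{j,k}-\beta_{j,k}|\,|\psi_{j,k}|\quad\text{a.e.}$$

Minkowski's inequality over $j$, and (W1) within each level, give

$$\big(\mathbb E_f\|\tilde f-f\|_p^p\big)^{1/p}\le C\sum_jR_j,\qquad R_j^p=2^{jp/2}\sum_k\mathbb E_f|\tilde\beta_{j,k}-\beta_{j,k}|^p\,w(S_{j,k}).\tag{6}$$

Consider one coefficient with $j\le j_2$, and drop the indices. By (2), $z=\hat\beta-\beta$ is $\mathcal N(0,1/n)$. We have

$$|\tilde\beta-\beta|\le\kappa t_n+|z|\qquad\text{and}\qquad|\tilde\beta-\beta|\le|\beta|+|z|\mathbf 1_{\{|z|>\kappa t_n/2\}}.\tag{7}$$

Indeed, a discarded coefficient has error $|\beta|\le\kappa t_n+|z|$. A retained one has error $|z|$, and if $|z|\le\kappa t_n/2$ then $|\beta|\ge\kappa t_n/2\ge|z|$. Moreover, the Cauchy–Schwarz inequality and the Gaussian tail bound give

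$$\mathbb E\big(|z|^p\mathbf 1_{\{|z|>\kappa t_n/2\}}\big)\le Cn^{-p/2}n^{-\kappa^2/16}\le Cn^{-p}.\tag{8}$$

Define $j_1\le j_2$ by $2^{j_1}\le t_n^{-2/(1+2s)}<2^{j_1+1}$, and take $n\ge3$ large enough that $j_1\ge j_0$. For $j\le j_1$ use the first bound in (7). For $j_1<j\le j_2$ use the second, with (8) and Lemma 5.1. For $j>j_2$ use Lemma 5.1 alone. Since $\sum_kw(S_{j,k})\le A$, we obtain

$$R_j\le C\begin{cases}2^{j/2}t_n,&j\le j_1,\\ 2^{-js}+2^{j/2}n^{-1},&j_1<j\le j_2,\\ 2^{-js},&j>j_2.\end{cases}$$

Summing these geometric series, and using $2^{j_2/2}n^{-1}\le n^{-1/2}\le t_n\le t_n^{2\alpha}$, we find

$$\sum_jR_j\le C\big(2^{j_1/2}t_n+2^{-j_1s}+2^{j_2/2}n^{-1}\big)\le Ct_n^{2\alpha}.$$

The theorem follows from (6). $\square$

**Remark 5.1.** For the finitely many remaining $n\ge2$, the risk is at most $C(1+\|f\|_p^p)$, because $\|F\|_1\le C\|f\|_p$ by (3). The bound therefore holds for all $n\geq2$ on the balls of Remark 4.2.

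## 6 Appendix

*Proof of Lemma 5.1.* Choose $j_0\ge\tau$ with $N2^{-j_0}\le1/4$ and $A2^{-j_0}\le1/2$. Let $j\ge j_0$, $h=2^{-j}$ and $D=D_h+D_{-h}$.

The interval $S=S_{j,k}$ has length at most $1/2$, so it lies in $[0,3/4]\subset J_h$ or in $[1/4,1]\subset J_{-h}$. Let $g$ be $F_h$ or $F_{-h}$ accordingly, and let $P$ be its Taylor polynomial of degree $N-1$ at an endpoint of $S$. Taylor's formula with integral remainder gives

$$\int_S|F-P|\le\int_S|F-g|+|S|^N\int_S|g^{(N)}|\le C\int_SD.$$

By (W2), $\beta_{j,k}=\int(F-P)\psi_{j,k}$. By (W1), it follows that

$$2^{j/2}|\beta_{j,k}|\le C2^j\int_SD\le\frac C{|S|}\int_SD.$$

Now (3) yields

$$2^{jp/2}|\beta_{j,k}|^pw(S_{j,k})\le C\int_{S_{j,k}}D^pw.$$

The intervals have bounded overlap, so the sum over $k$ is at most $C\|D\|_{w,p}^p$. By Lemma 2.2, this is at most $C2^{-jsp}$. $\square$

*Proof of Lemma 2.1 for a general weight.* For $y\in[0,1]$ put

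$$\Gamma(y)=\int_0^1\mathbf 1_{\{|x-y|\le1/2\}}\,|\Delta_{(y-x)/N}F(x)|\,w(x)\,dx.$$

By Fubini's theorem and (4),

$$\int_0^1\Gamma\le N\int_{|h|\le1/(2N)}\|\Delta_hF\|_{w,1}\,dh<\infty.$$

Since $F$ is finite and $w$ is positive almost everywhere, there is a number $H$ such that $E=\{|F|>H\}\cup\{w<1/H\}$ has Lebesgue measure at most $1/(4N^2)$.

Fix $y$. For $0\le l<N$, the map $x\mapsto x_l=x+l(y-x)/N$ is affine with slope at least $1/N$. The set of $x$ for which some $x_l$ lies in $E$ thus has measure at most $1/4$. This leaves a set of $x\in[0,1]$, of measure at least $1/4$, on which $|x-y|\le1/2$ and no $x_l$ lies in $E$. For these $x$, the definition of the difference gives

$$|F(y)|\le2^NH+H\,|\Delta_{(y-x)/N}F(x)|\,w(x).$$

Averaging over them, we get $|F(y)|\le2^NH+4H\,\Gamma(y)$. Hence $F$ is integrable. $\square$
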